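# Twice Epi-Differentiability and Strong Metric Subregularity of the Subdifferential for Generic Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a stationary point of a sum $\varphi+\psi$, where $\varphi$ is twice differentiable in the extended sense, when the Hessian of $\varphi$ varies and the point stays fixed. For a subdifferentially continuous, prox-regular function $\psi$, we prove that the subdifferential of the sum is strongly metrically subregular for a dense set of Hessians if and only if $\psi$ is twice epi-differentiable. Whether or not this is the case, a dichotomy holds on an open dense set of Hessians: either the subdifferential is strongly metrically subregular, or stationary points accumulate whatever the higher-order terms of $\varphi$ are. For any prox-bounded lower semicontinuous function on $\mathbb R^n$ and any proximal subgradient, twice epi-differentiability is characterized by a generic error bound. It holds, in particular, whenever the graph of the subgradient graphical derivative has zero $(n+1)$-dimensional Hausdorff measure.

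## 1 Introduction

Strong metric subregularity of the subdifferential is a standard nonsmooth substitute for the nonsingularity of a Hessian. It makes a stationary point isolated and supplies the error bounds behind many linear convergence results [7, 10].

Aragón Artacho and Geoffroy [1] identified this property with quadratic growth for convex functions. At a local minimizer of any lower semicontinuous function it implies quadratic growth, by Drusvyatskiy et al. [11]. Converse results were obtained by Drusvyatskiy and Ioffe [8] in the semi-algebraic setting, and by Chieu et al. [3] for subdifferentially continuous, prox-regular, twice epi-differentiable functions $\psi$. Chieu, Trang and Tuan [4] extended the latter result to the sums $\varphi+\psi$ with $\varphi$ twice differentiable in the extended sense. Their sum rule shows that strong metric subregularity at a stationary point depends on $\varphi$ only through its gradient and its extended Hessian there.

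In [3, 4], twice epi-differentiability is a hypothesis. It can be verified from structure, such as full amenability [18], parabolic regularity [14], spectral structure [6] or definability [15]. Its classical characterizations, due to Poliquin and Rockafellar [16, 17], replace it by the existence of another limit: the proto-derivative of the subdifferential, or the second-order directional derivative of a Moreau envelope.

If $\psi$ is smooth, a stationary point of $\varphi+\psi$ is degenerate only when the Hessian of $\varphi$ lies on a determinantal hypersurface. The setting of [4] therefore suggests a question: *for which $\psi$ is $\partial(\varphi+\psi)$ strongly metrically subregular at a prescribed stationary point for most Hessians of $\varphi$, and what happens for the other $\psi$?* We have not found this question in the literature. Sard-type theorems such as [9] perturb the linear term, which moves the stationary point.

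We show that a subdifferentially continuous, prox-regular function has this property exactly when it is twice epi-differentiable. Necessity requires no regularity. If any lower semicontinuous function fails to be twice epi-differentiable for a proximal subgradient, then local minimizers accumulate at the reference point for an open set of Hessians. This gives a criterion for twice epi-differentiability that involves only the size of the subgradient graphical derivative. For prox-regular functions we also prove that, off a closed nowhere dense set of Hessians, accumulation of stationary points is the only way in which strong metric subregularity can fail.

Section 2 fixes notation and states the results we quote. Section 3 deals with arbitrary lower semicontinuous functions. Section 4 proves the dichotomy and the characterizations for prox-regular functions. Section 5 contains closing remarks.

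## 2 Preliminaries

Our terminology follows [18]. We write $\mathbb B_\varepsilon(x)$ for a closed ball and $\mathbb B$ for the closed unit ball. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and $q_A(x):=\frac12\langle Ax,x\rangle$. Hausdorff measures are denoted by $\mathcal H^m$; "null" and "almost every" refer to Lebesgue measure. The proximal and limiting subdifferentials are $\partial_p$ and $\partial$. For $\lambda>0$, $e_\lambda\psi(u)$ and $P_\lambda\psi(u)$ are the infimum and the set of minimizers of $\psi+\frac1{2\lambda}\|\cdot-u\|^2$. A function is *prox-bounded* if it has a quadratic minorant.

**Definition 2.1** ([18]). A function $\varphi$ is *twice differentiable at $\bar x$ in the extended sense*, with Hessian $A$, if it is Lipschitz near $\bar x$, differentiable at $\bar x$, and
$$\nabla\varphi(x)=\nabla\varphi(\bar x)+A(x-\bar x)+o(\|x-\bar x\|)$$
as $x\to\bar x$ outside a null set.

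**Standing setting.** Throughout, $\psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous, and $\bar v\in\partial_p\psi(\bar x)$. For $A\in\mathbb S^n$, let $\Phi(A)$ consist of the functions $\varphi$ that are twice differentiable at $\bar x$ in the extended sense with gradient $-\bar v$ and Hessian $A$. After a translation and the addition of affine functions, we assume
$$\bar x=\bar v=0,\qquad \psi(0)=\varphi(0)=0 .$$
Thus $q_A\in\Phi(A)$. Second-order properties of $\psi$ are always understood at $0$ for $0$.

If $\psi$ is prox-bounded, there is $r_0>0$ with
$$\psi(x)\ge-\tfrac{r_0}2\|x\|^2\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$
In local statements we may always assume (2.1), by redefining $\psi$ as $\infty$ outside a small closed ball.

**Definition 2.2** ([18]). Put $\psi_t(w):=t^{-2}\psi(tw)$. The *second subderivative* is
$$d^2\psi(0|0)(w):=\liminf_{t\downarrow0,\ w'\to w}2\psi_t(w').$$
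The function $\psi$ is *twice epi-differentiable* if $\psi_t$ epi-converges as $t\downarrow0$. The limit is then $\frac12d^2\psi(0|0)$.

**Definition 2.3** ([7, 18]). Let $0\in\partial f(0)$. The *subgradient graphical derivative* $D\partial f(0|0)$ is the mapping whose graph is the tangent cone to $\operatorname{gph}\partial f$ at $(0,0)$. The mapping $\partial f$ is *strongly metrically subregular* at $0$ for $0$ if $\|x\|\le\kappa\,d(0,\partial f(x))$ for some $\kappa>0$ and all $x$ near $0$.

By [7, Theorem 4E.1], the latter property holds if and only if $0\in D\partial f(0|0)(w)$ implies $w=0$.

**Definition 2.4.** A function $f$ with $f(0)=0$ has the *Kurdyka–Łojasiewicz (KL) property* at $0$ if
$$\chi'(f(x))\,d(0,\partial f(x))\ge1\quad\text{for all $x$ near $0$ with } 0<f(x)<\eta .$$
Here $\eta>0$, and $\chi$ is continuous and concave on $[0,\eta)$ and $C^1$ on $(0,\eta)$, with $\chi(0)=0$ and $\chi'>0$. The *exponent* is $1/2$ if one can take $\chi(s)=c\sqrt s$.

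**Lemma 2.1** ([18, Theorem 13.2], [4, Theorem 3.1]). *Let $\varphi\in\Phi(A)$. Then $\varphi(x)=q_A(x)+o(\|x\|^2)$, $\partial\varphi(0)=\{0\}$ and $\partial\varphi(x)\subset Ax+o(\|x\|)\mathbb B$. Moreover,*
$$D\partial(\varphi+\psi)(0|0)(w)=Aw+D\partial\psi(0|0)(w)\quad\text{for all }w .$$

If $\psi$ is prox-regular and subdifferentially continuous, there are $\rho,\delta>0$ such that
$$\psi(y)\ge\psi(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for } x,y,v\in\mathbb B_\delta(0),\ v\in\partial\psi(x). \tag{2.2}$$

**Lemma 2.2** ([18, Proposition 13.37]). *Let $\psi$ be prox-bounded, prox-regular and subdifferentially continuous. For every small $\lambda>0$, the gradient $Y:=\nabla e_\lambda\psi$ exists and is Lipschitz near $0$, and $Y(0)=0$. For $(x,v)$ near $(0,0)$,*
$$v\in\partial\psi(x)\iff v=Y(x+\lambda v).$$

We also use the following standard facts.

- Every sequence of functions has an epi-convergent subsequence. Epi-convergence of proper lower semicontinuous, uniformly coercive functions to a proper limit implies convergence of their infima [18, Theorems 7.6 and 7.33].
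- A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. Between spaces of equal dimension, it sends any set on which its Jacobian determinant vanishes almost everywhere to a null set [12].
- If $\mathcal H^{m+1}(Z)=0$, almost every level set in $Z$ of a real Lipschitz function has zero $\mathcal H^m$-measure [12, 2.10.25].

Finally, $\deg(G,D)$ is the Brouwer degree at the value $0$ of a continuous map $G$ on a bounded open set $D$ [5]. A zero at which $G$ has an invertible derivative is isolated, and its local degree is the sign of the determinant.

## 3 Twice epi-differentiability and accumulation of local minimizers

No prox-regularity is assumed in this section.

**Definition 3.1.** The set of *degenerate Hessians* of $\psi$ is
$$\Sigma:=\{A\in\mathbb S^n\mid -Aw\in D\partial\psi(0|0)(w)\text{ for some }w\text{ with }\|w\|=1\}.$$

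This set is closed. By Lemma 2.1, for every $\varphi\in\Phi(A)$,
$$\partial(\varphi+\psi)\text{ is strongly metrically subregular at $0$ for $0$}\iff A\notin\Sigma. \tag{3.1}$$

The next example shows that twice epi-differentiability cannot be detected from only those Hessians for which $0$ is a local minimizer.

**Example 3.1.** Near $0\in\mathbb R$, let $\psi(x)=x^2\big(1+\frac12\sin\log\log\frac1{|x|}\big)$. This function is convex and $C^{1,1}$ near $0$, and it is not twice epi-differentiable. We have $d^2\psi(0|0)(w)=w^2$ and $D\partial\psi(0|0)(w)=\{sw\mid1\le s\le3\}$, so $\Sigma=[-3,-1]$. Quadratic growth of $\varphi+\psi$ holds exactly when $A>-1$. Thus it always implies strong metric subregularity, although $\Sigma$ has interior points.

We need a way to recognize null sets of matrices. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $E_i(a):=ae_i^T+e_ia^T$. Then $E_i(a)\xi=M_i(\xi)a$, where $M_i(\xi):=\xi_iI+e_i\xi^T$ has determinant $2\xi_i^m$. Hence, for $B\in\mathbb S^m$ and $\xi_i\ne0$,
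$$(B+E_i(a))\xi+\eta=0\iff a=\Pi_{B,i}(\xi,\eta):=-M_i(\xi)^{-1}(B\xi+\eta). \tag{3.2}$$

**Lemma 3.1.** *Let $Z\subset\mathbb R^m\times\mathbb R^m$ be $\sigma$-compact. The set*
$$\Sigma(Z):=\{A\in\mathbb S^m\mid A\xi+\eta=0\text{ for some }(\xi,\eta)\in Z,\ \xi\ne0\}$$
*is null in each of the following cases:*

(i) *$\Pi_{B,i}(Z\cap\{\xi_i\neq0\})$ is null for all $B$ and $i$;*

(ii) *$\mathcal H^m(Z)=0$;*

(iii) *$Z$ is a cone and $\mathcal H^{m+1}(Z)=0$.*

**Proof.** In case (i), the $\sigma$-compact set $\Sigma(Z\cap\{\xi_i\ne0\})$ meets every translate of the subspace $E_i(\mathbb R^m)$ in a relatively null set, by (3.2). Fubini's theorem shows that it is null, and we take the union over $i$. Case (ii) follows because $\Pi_{B,i}$ is locally Lipschitz.

In case (iii), almost every slice $Z\cap\{\|\xi\|=t\}$ has zero $\mathcal H^m$-measure. Any such slice with $t>0$ determines the same set of matrices as $Z$, so (ii) applies. $\square$

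**Lemma 3.2.** *Let $\psi$ be twice epi-differentiable and $h:=\frac12d^2\psi(0|0)$. For $r>0$, let $Z_r$ be the set of pairs $(w,z)$ such that*
$$h(y)\ge h(w)+\langle z,y-w\rangle-\tfrac r2\|y-w\|^2\quad\text{for all }y .$$

(i) *$Z_r$ is a closed cone and a Lipschitz image of a subset of $\mathbb R^n$. On $Z_r$ we have $\langle z,w\rangle=2h(w)$.*

(ii) *Suppose that $t_k\downarrow0$ and $(x_k,v_k)/t_k\to(w,z)$, and that for some $\delta>0$,*
$$\psi(y)\ge\psi(x_k)+\langle v_k,y-x_k\rangle-\tfrac r2\|y-x_k\|^2\quad\text{for all }y\in\mathbb B_\delta(0).$$
*Then $(w,z)\in Z_r$.*

**Proof.** The function $h$ is lower semicontinuous and positively homogeneous of degree two. By (2.1), it is proper with $h(0)=0$. So $Z_r$ is a closed cone, and $y=0$ shows that $h(w)$ is finite on it.

Adding the inequalities for two points of $Z_r$ gives $\langle z-z',w-w'\rangle\ge-r\|w-w'\|^2$. Therefore $(w,z)$ is a Lipschitz function of $z+(r+1)w$ on $Z_r$. Taking $y=sw$ and differentiating at $s=1$, where equality holds, gives $\langle z,w\rangle=2h(w)$.

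For (ii), fix $y$ and choose $y_k\to y$ with $\psi_{t_k}(y_k)\to h(y)$. Apply the hypothesis at $t_ky_k$, divide by $t_k^2$, and use $\liminf\psi_{t_k}(x_k/t_k)\ge h(w)$. $\square$

The main result of this section turns the failure of twice epi-differentiability into a statement about local minimizers. Its first step, the passage to Moreau envelopes, is classical; compare [17].

**Theorem 3.1.** *Suppose that $\psi$ is not twice epi-differentiable. Then there is a nonempty open set $\mathcal O\subset\mathbb S^n$ with the following properties.*

(i) *For all $A\in\mathcal O$ and $\varphi\in\Phi(A)$, the function $\varphi+\psi$ has nonzero local minimizers converging to $0$. In particular, $\mathcal O\subset\Sigma$.*

(ii) *If $\psi$ is prox-bounded, there is $\lambda_0>0$ such that, for all $A\in\mathcal O$ and $\lambda\in(0,\lambda_0]$, the inclusion $x\in P_\lambda\psi(x-\lambda Ax)$ has nonzero solutions converging to $0$.*

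(iii) *If $\psi$ is prox-regular and subdifferentially continuous, then for no $A\in\mathcal O$ does $q_A+\psi$ have the KL property at $0$.*

**Proof.** Assume (2.1). There are two sequences of parameters $t\downarrow0$ along which $\psi_t$ has different epi-limits $h_1$ and $h_2$. Both limits vanish at $0$ and satisfy (2.1). We may suppose that $h_1(w)<h_2(w)$ for some $w$. Moreau envelopes increase to the function, so
$$e_{1/r}h_1(w)<e_{1/r}h_2(w)$$
for all large $r$. Fix such an $r\ge r_0+2$. If (2.2) holds, require also $r>\rho+1$.

Put $g_0:=\psi+\frac r2\|\cdot\|^2\ge\|\cdot\|^2$. Its Fenchel conjugate satisfies $0\le g_0^*\le\frac14\|\cdot\|^2$, and
$$e_{1/r}\psi_t(w)=\tfrac r2\|w\|^2-t^{-2}g_0^*(trw).$$
The left side has different limits along our two sequences. Hence a suitable positive multiple $b$ of $w$ satisfies
$$\alpha:=\liminf_{t\downarrow0}\frac{g_0^*(tb)}{t^2}<\frac12<\limsup_{t\downarrow0}\frac{g_0^*(tb)}{t^2}=:\beta .$$
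Choose $\varepsilon\in(0,1)$ with $\alpha/(1-\varepsilon)<\frac12<\beta/(1+\varepsilon)$, and set
$$A_0:=rI-bb^T,\qquad\mathcal O:=\{A\in\mathbb S^n\mid\|A-A_0\|<\varepsilon\}.$$

Let $A\in\mathcal O$, $\varphi\in\Phi(A)$ and $f:=\varphi+\psi$. By Lemma 2.1, there is a closed ball $U$ about $0$ on which $\varphi$ is continuous and $|\varphi-q_{A_0}|\le\varepsilon\|\cdot\|^2$. When $\varphi=q_A$, we take $U=\mathbb R^n$ instead. Define $g:=f+\frac12\langle b,\cdot\rangle^2$ on $U$ and $g:=\infty$ elsewhere. Then
$$(1-\varepsilon)g_0\le g\le(1+\varepsilon)g_0\quad\text{on }U .$$
Only points with $\|x\|\le t\|b\|/(1-\varepsilon)$ matter in the conjugates of these three functions at $tb$. So for small $t>0$,
$$(1+\varepsilon)\,g_0^*\Big(\frac{tb}{1+\varepsilon}\Big)\le g^*(tb)\le(1-\varepsilon)\,g_0^*\Big(\frac{tb}{1-\varepsilon}\Big).$$
By the choice of $\varepsilon$, the continuous function
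$$\theta(t):=\tfrac12t^2-g^*(tb)=\min_{x\in U}\Big\{f(x)+\tfrac12\big(\langle b,x\rangle-t\big)^2\Big\} \tag{3.3}$$
takes both signs on every interval $(0,\tau)$. Thus $\theta$ has local minimizers $t_k\downarrow0$, and local maximizers $s_k\downarrow0$ with $\theta(s_k)>0$. All minimizers in (3.3) are $O(t)$.

To prove (i), let $x_k$ attain the minimum in (3.3) for $t=t_k$. The function $t\mapsto f(x_k)+\frac12(\langle b,x_k\rangle-t)^2$ majorizes $\theta$ and equals it at $t_k$, so it has a local minimum there. Consequently $\langle b,x_k\rangle=t_k$, $x_k\neq0$ and $f(x_k)=\theta(t_k)$. For large $k$ and $x$ near $x_k$,
$$f(x)\ge\theta(\langle b,x\rangle)\ge\theta(t_k)=f(x_k).$$

For (ii), take $\varphi=q_A$. By (3.3), $f(x)+\frac12\langle b,x-x_k\rangle^2\ge f(x_k)$ for all $x$. Since $A+bb^T\preceq(r+1)I$, this gives
$$\psi(x)\ge\psi(x_k)-\langle Ax_k,x-x_k\rangle-\tfrac{r+1}2\|x-x_k\|^2 .$$
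Therefore $x_k\in P_\lambda\psi(x_k-\lambda Ax_k)$ whenever $\lambda\le1/(r+1)$.

For (iii), take $\varphi=q_A$ again. Every minimizer $x$ in (3.3) satisfies
$$tb-(A+bb^T)x\in\partial\psi(x). \tag{3.4}$$
Since $A+bb^T\succeq(r-1)I$ and $r-1>\rho$, inequality (2.2) shows that the minimizer $x(t)$ is unique for small $t$. By compactness, it is then continuous in $t$. Testing (3.3) with $x(t)$ and $x(t')$ and letting $t'\to t$ yields $\theta'(t)=t-\langle b,x(t)\rangle$.

Hence $\langle b,x(s_k)\rangle=s_k$, and (3.4) becomes $0\in\partial f(x(s_k))$. Moreover, $x(s_k)\to0$ and $0<f(x(s_k))=\theta(s_k)\to0$. This excludes the KL property. $\square$

**Corollary 3.1.** *If $\Sigma$ has empty interior, then $\psi$ is twice epi-differentiable. This is the case whenever*
$$\mathcal H^{n+1}\big(\operatorname{gph}D\partial\psi(0|0)\big)=0 .$$

**Proof.** Combine Theorem 3.1(i) and Lemma 3.1(iii). $\square$

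**Example 3.2** (Sharpness of Corollary 3.1).

(a) Add $\frac12(x_2^2+\dots+x_n^2)$ to the function of Example 3.1. The graph of the graphical derivative has locally finite $\mathcal H^{n+1}$-measure, but the function is not twice epi-differentiable.

(b) The subgradient must be proximal. In polar coordinates $(s,\vartheta)$ on $\mathbb R^2$, let $\psi=s^{3/2}\cos(\vartheta-\log s)$. This function is $C^1$, with $\nabla\psi(0)=0$ and $\|\nabla\psi\|\ge c\sqrt s$ for some $c>0$. So the graph of $D\partial\psi(0|0)$ lies in $\{0\}\times\mathbb R^2$. However, near $(1,0)$ the functions $\psi_t$ tend uniformly to $\infty$ along $t=e^{-2k\pi}$ and to $-\infty$ along $t=e^{-(2k+1)\pi}$.

(c) The converse fails in general. The $C^1$ function $|x|^3\sin(|x|^{-3/2})$ is $o(x^2)$, hence twice epi-differentiable, yet $\Sigma=\mathbb R$.

A converse does hold without prox-regularity if stationarity is measured by the proximal gradient step.

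**Theorem 3.2.** *Let $\psi$ be prox-bounded. The following assertions are equivalent:*

(i) *$\psi$ is twice epi-differentiable.*

(ii) *For almost every $A\in\mathbb S^n$, every $\varphi\in\Phi(A)$ and every $\lambda>0$, there is $\kappa>0$ such that*
$$\|x\|\le\kappa\|x-x^+\|\quad\text{for all $x$ near $0$},\ \xi\in\partial\varphi(x),\ x^+\in P_\lambda\psi(x-\lambda\xi). \tag{3.5}$$

(iii) *For a dense set of $A\in\mathbb S^n$ and every $\lambda>0$, the inclusion $x\in P_\lambda\psi(x-\lambda Ax)$ has no nonzero solution in some neighborhood of $0$.*

*Under these conditions, (3.5) also holds whenever $\varphi+\psi$ has quadratic growth at $0$.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.1(ii).

Assume (i). By Lemmas 3.1(iii) and 3.2(i), the set $\mathcal N:=\bigcup_{r\in\mathbb N}\Sigma(Z_r)$ is null. Suppose that (3.5) fails for some $\varphi\in\Phi(A)$ and $\lambda>0$. Then there are $x_k,\xi_k,x_k^+$ as in (3.5) with $t_k:=\|x_k\|\downarrow0$ and $\|x_k-x_k^+\|=o(t_k)$. We may assume that $x_k/t_k\to w$.

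Put $v_k:=(x_k-x_k^+)/\lambda-\xi_k$. By Lemma 2.1, $(x_k^+,v_k)/t_k\to(w,-Aw)$. The definition of $x_k^+$ gives the inequality of Lemma 3.2(ii) at $(x_k^+,v_k)$ for any $r\ge1/\lambda$. Hence $(w,-Aw)\in Z_r$ and $A\in\mathcal N$, which proves (ii).

In this situation Lemma 3.2(i) also gives $\langle Aw,w\rangle+d^2\psi(0|0)(w)=0$ with $\|w\|=1$. That is incompatible with quadratic growth of $\varphi+\psi$. $\square$

## 4 Strong metric subregularity of the subdifferential for generic Hessians

Theorem 3.1 finds one open set of Hessians for which stationary points accumulate. We now show that, for prox-regular functions, such open sets are dense in the interior of $\Sigma$. The accumulating points may be saddle points, so we use degree theory instead of minimization.

Let $Y$ be the gradient of a $C^{1,1}$ function near $0\in\mathbb R^n$, with $Y(0)=0$. Let $\Omega$ be the set of locally uniform limits of $Y(t_k\,\cdot)/t_k$ along sequences $t_k\downarrow0$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. Each $F\in\Omega$ is a Lipschitz gradient field, so $\nabla F$ is symmetric wherever it exists. Define
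$$\Sigma_F:=\{B\in\mathbb S^n\mid F(w)+Bw=0\text{ for some }w\text{ with }\|w\|=1\}.$$
This set is closed, and it is null by Lemma 3.1(ii). On its complement, the function
$$d_F(B):=\deg(F+B,\operatorname{int}\mathbb B)$$
is defined and locally constant.

**Definition 4.1.** A matrix $B\in\mathbb S^n$ is *essential* for $Y$ if there are $\varepsilon>0$ and open sets $D_k\subset\mathbb B_{1/k}(0)$, with closures not containing $0$, such that for all large $k$,
$$\|Y(u)+Bu\|\ge\varepsilon\|u\|\ \text{ on the boundary of }D_k,\qquad\deg(Y+B,D_k)\ne0 .$$

By homotopy invariance, the essential matrices form an open set.

The key point of the next proof is that the jumps of $d_F$ cannot cancel, so that $d_F$ determines $\Sigma_F$ on the relevant set. This idea is analogous to Fu's uniqueness theorem, by which Euler characteristics of sections determine a normal cycle [13]. We do not use that theorem.

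**Proposition 4.1.** *If an open set $\mathcal U\subset\mathbb S^n$ contains no essential matrix, then $\Sigma_F\cap\mathcal U$ is the same for all $F\in\Omega$.*

**Proof.** Fix $F,F'\in\Omega$, arising from sequences $t_k$ and $t_k'$.

*Step 1: $d_F=d_{F'}$ on $\mathcal U\setminus(\Sigma_F\cup\Sigma_{F'})$.*

For $B$ in this set, there is $\varepsilon>0$ such that $\|Y(u)+Bu\|\ge\varepsilon\|u\|$ on the spheres of radii $t_k$ and $t'_k$ for large $k$. The degrees of $Y+B$ on the corresponding balls are $d_F(B)$ and $d_{F'}(B)$. If they differed, the annuli between the spheres would show that $B$ is essential.

*Step 2: the set $O:=\{x\ne0\mid F(x)+Bx=0\text{ for some }B\in\mathcal U\}$ is an open cone, and $F$ is positively homogeneous on it.*

Openness follows from (3.2). Let $F$ be differentiable at $x\in O$, let $B\in\mathcal U$ satisfy $F(x)+Bx=0$, and put $M:=\nabla F(x)+B$. We claim that $Mx=0$.

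Suppose not, and let $P$ be the orthogonal projection onto $x^\perp$. In an orthonormal basis starting with $x/\|x\|$, write
$$M=\begin{pmatrix}m&y^T\\y&M'\end{pmatrix},\qquad (m,y)\ne0 .$$
For large $\tau$,
$$\det(M+\tau P)=\det(M'+\tau I)\,\big(m-y^T(M'+\tau I)^{-1}y\big)\ne0 .$$
This determinant is a polynomial in $\tau$, so it is nonzero for some $\tau$ with $B+\tau P\in\mathcal U$. Then $x$ is a zero of $F+B+\tau P$ with invertible derivative, and this map has degree $\pm1$ on a small ball $D$ about $x$. The sets $t_kD$ show that $B+\tau P$ is essential, a contradiction.

Thus $\nabla F(x)x=F(x)$ almost everywhere on $O$. By Fubini's theorem and continuity, $t\mapsto F(tx)/t$ is locally constant wherever $tx\in O$. For $x\in O$, the set $\{t>0\mid F(tx)=tF(x)\}$ is closed in $(0,\infty)$. It is also open, since each of its elements satisfies $tx\in O$. So it equals $(0,\infty)$.

*Step 3: reduction to zeros on a single line.*

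Suppose, contrary to the assertion, that $B_0\in(\Sigma_F\cap\mathcal U)\setminus\Sigma_{F'}$. Choose an open ball $\mathcal V\subset\mathcal U\setminus\Sigma_{F'}$ about $B_0$. Since $d_{F'}$ is constant on $\mathcal V$, Step 1 shows that
$$d_F\text{ is constant on }\mathcal V\setminus\Sigma_F. \tag{4.1}$$

Almost every $w\in O$ has the following property:

> $(*)$ $F$ is differentiable at $w$; and if $F(-w)=-F(w)$, then $\nabla F(-w)$ exists and equals $\nabla F(w)$.

Indeed, the derivative of $x\mapsto F(x)+F(-x)$ vanishes almost everywhere on its zero set. If $w\in O$ and $F(-w)=-F(w)$, then $-w\in O$ too. So $(*)$ is invariant under positive scaling, by Step 2.

Choose a unit vector $w\in O$ with $(*)$, close to a unit zero of $F+B_0$. By (3.2), there is $B_1\in\mathcal V$ such that $G:=F+B_1$ vanishes at $w$. Take coordinates with $e_n=w$, and now let $P$ project onto $w^\perp=\mathbb R^{n-1}$. Identify $\mathbb S^{n-1}$ with $\{\Gamma\in\mathbb S^n\mid\Gamma w=0\}$.

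We claim that, for almost every $\Gamma\in\mathbb S^{n-1}$ with $B_1+\Gamma\in\mathcal V$, the map $G+\Gamma$ has no zero outside $\mathbb Rw$. For $n=1$ there is nothing to prove. Otherwise, such a zero lies in the $\sigma$-compact cone
$$C:=\{x\in O\setminus\mathbb Rw\mid\langle G(x),w\rangle=0\}$$
and satisfies $\Gamma Px+PG(x)=0$. We apply Lemma 3.1(i) with $m=n-1$ and $Z=\{(Px,PG(x))\mid x\in C\}$.

Fix $\Gamma_0\in\mathbb S^{n-1}$ and $i\le n-1$. On $O\cap\{x_i\ne0\}$, put
$$\pi(x):=\Pi_{\Gamma_0,i}(Px,PG(x))\in\mathbb R^{n-1}.$$
This map is locally Lipschitz and constant on rays. At almost every $x\in C$, the map $G$ is differentiable and the gradient of $\langle G(\cdot),w\rangle$ vanishes. By symmetry, this means $\nabla G(x)w=0$. Since also $Pw=0$, the chain rule gives $\nabla\pi(x)w=0$.

The excluded points of $C$ form a null cone, which meets the hyperplanes $\{x_i=\pm1\}$ in sets of zero $\mathcal H^{n-1}$-measure. These hyperplanes are parallel to $w$. Hence the restriction of $\pi$ to each of them has zero Jacobian determinant almost everywhere on its intersection with $C$. It follows that
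$$\pi(C\cap\{x_i\ne0\})=\pi(C\cap\{x_i=\pm1\})$$
is null. Lemma 3.1(i) now proves the claim.

*Step 4: the degree jumps.*

By Step 2, $\nabla G(w)w=G(w)=0$. So $\det(\nabla G(w)+\Gamma+ww^T)$ is a nonzero polynomial in $\Gamma\in\mathbb S^{n-1}$. Fix $\Gamma$ as in Step 3 for which this determinant is nonzero. Put $B:=B_1+\Gamma\in\mathcal V$ and
$$K(x):=(F+B)\Big(\frac x{\|x\|}\Big)+(\|x\|-1)\frac x{\|x\|},\qquad x\ne0 .$$

The zeros of $K$ on the unit sphere are $w$ and possibly $-w$. By $(*)$, at each of them $K$ has the same invertible derivative $\nabla F(w)+B+ww^T$. By compactness, they are the only zeros in $\{1-\varepsilon\le\|x\|\le1+\varepsilon\}$ when $\varepsilon$ is small. The degree of $K$ on the interior of this annulus is therefore $\pm1$ or $\pm2$.

On the sphere of radius $1\pm\varepsilon$ we have $K(x)=(F+B\pm\varepsilon I)(x/\|x\|)$. Thus, for small $\varepsilon$, the matrices $B\pm\varepsilon I$ belong to $\mathcal V\setminus\Sigma_F$, and
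$$d_F(B+\varepsilon I)-d_F(B-\varepsilon I)\in\{\pm1,\pm2\}.$$
This contradicts (4.1). Hence $\Sigma_F\cap\mathcal U\subset\Sigma_{F'}$, and the roles of $F$ and $F'$ can be exchanged. $\square$

Let $\mathcal E$ be the interior of the set of matrices $A\in\mathbb S^n$ such that, for **every** $\varphi\in\Phi(A)$, the inclusion
$$0\in\operatorname{co}\partial\varphi(x)+\partial\psi(x) \tag{4.2}$$
has nonzero solutions converging to $0$. When $\varphi$ is $C^1$, (4.2) is the usual condition $0\in\partial(\varphi+\psi)(x)$. Taking $\varphi=q_A$ shows that $\mathcal E\subset\Sigma$.

**Theorem 4.1.** *Let $\psi$ be prox-regular and subdifferentially continuous. Then $\Sigma\setminus\operatorname{cl}\mathcal E$ is null. Consequently, $(\mathbb S^n\setminus\Sigma)\cup\mathcal E$ is open and dense, and for each $A$ in this set exactly one of the following holds:*

(a) *for every $\varphi\in\Phi(A)$, the mapping $\partial(\varphi+\psi)$ is strongly metrically subregular at $0$ for $0$;*

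(b) *for every $\varphi\in\Phi(A)$, the point $0$ is a non-isolated solution of (4.2).*

**Proof.** Assume (2.1), and take $\lambda$ and $Y$ from Lemma 2.2. Since $\lambda$ can be arbitrarily small, it suffices to consider matrices with $\|A\|<1/\lambda$. On this ball,
$$A\mapsto\hat A:=(I-\lambda A)^{-1}A$$
is a diffeomorphism onto an open subset of $\mathbb S^n$.

Suppose that $-Aw\in D\partial\psi(0|0)(w)$ with $w\neq0$, and scale $w$ so that $u:=(I-\lambda A)w$ is a unit vector. By Lemma 2.2, $Y(t_ku_k)/t_k\to-Aw=-\hat Au$ for some $t_k\downarrow0$ and $u_k\to u$. Therefore
$$A\in\Sigma\ \Longrightarrow\ \hat A\in\bigcup_{F\in\Omega}\Sigma_F. \tag{4.3}$$

We next show that $A\in\mathcal E$ whenever $\hat A$ is essential for $Y$. Let $\varepsilon$ and $D_k$ be as in Definition 4.1, and let $\varphi\in\Phi(A)$. Put $X(u):=u-\lambda Y(u)$, and let $\varphi^\eta$ be a mollification of $\varphi$ at radius $\eta$. We have
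$$(I-\lambda A)^{-1}\big[Y(u)+AX(u)\big]=Y(u)+\hat Au .$$
Since $X(u)=O(\|u\|)$, Lemma 2.1 shows that, for large $k$ and then for small $\eta$, the continuous map
$$u\mapsto(I-\lambda A)^{-1}\big[Y(u)+\nabla\varphi^\eta(X(u))\big]$$
differs from $Y+\hat A$ by less than $\varepsilon\|u\|$ on $\operatorname{cl}D_k$. It therefore has nonzero degree on $D_k$, and hence a zero there.

Let $\eta\downarrow0$. Upper semicontinuity of $\operatorname{co}\partial\varphi$ yields $u_k\in\operatorname{cl}D_k$ with $-Y(u_k)\in\operatorname{co}\partial\varphi(X(u_k))$. By Lemma 2.2, $x_k:=X(u_k)$ solves (4.2), and $x_k\to0$. Also $x_k\neq0$, since otherwise $Y(u_k)=0$ and then $u_k=0$. Because the essential matrices form an open set, we conclude that $A\in\mathcal E$.

Finally, let $\mathcal U$ be the complement of the closure of the set of essential matrices, and fix $F_0\in\Omega$. If $A\in\Sigma\setminus\operatorname{cl}\mathcal E$, then $\hat A\in\mathcal U$ by the preceding paragraph. By (4.3) and Proposition 4.1, $\hat A$ belongs to the null set $\Sigma_{F_0}$. This proves the first assertion.

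A nonempty open set disjoint from $\mathcal E$ therefore meets $\Sigma$ in a null set, which gives the density. The alternatives follow from (3.1) and the definition of $\mathcal E$. $\square$

We can now answer the question raised in the introduction.

**Theorem 4.2.** *Let $\psi$ be prox-regular and subdifferentially continuous. The following assertions are equivalent:*

(i) *$\psi$ is twice epi-differentiable.*

(ii) *$\operatorname{gph}D\partial\psi(0|0)$ is a Lipschitz image of a subset of $\mathbb R^n$.*

(iii) *$\mathcal H^{n+1}(\operatorname{gph}D\partial\psi(0|0))=0$.*

(iv) *For all $A$ outside a closed null set and all $\varphi\in\Phi(A)$, the mapping $\partial(\varphi+\psi)$ is strongly metrically subregular at $0$ for $0$.*

(v) *For a dense set of $A$, there is $\varphi\in\Phi(A)$ such that $0$ is not a limit of nonzero local minimizers of $\varphi+\psi$.*

(vi) *For almost every $A$, the function $q_A+\psi$ has the KL property at $0$ with exponent $1/2$.*

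(vii) *For a dense set of $A$, the function $q_A+\psi$ has the KL property at $0$.*

(viii) *$\mathcal E=\emptyset$.*

**Proof.** Under (i), inequality (2.2) and Lemma 3.2(ii) give $\operatorname{gph}D\partial\psi(0|0)\subset Z_\rho$. So (ii) follows from Lemma 3.2(i), and (ii) implies (iii). Lemma 3.1(iii) and (3.1) give (iii)⇒(iv). Strong metric subregularity isolates the stationary point, so (iv) implies (v). Theorem 3.1(i) gives (v)⇒(i).

Assume (iv), take $A\notin\Sigma$, and put $f:=q_A+\psi$. For $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$, we have $\|x\|\le\kappa\|v\|$ and $v-Ax\in\partial\psi(x)$. Applying (2.2) with $y=0$ gives
$$f(x)\le\|v\|\,\|x\|+\tfrac12(\rho+\|A\|)\|x\|^2\le c\,\|v\|^2$$
for some constant $c$. If $v$ is bounded away from $0$, the inequality $f(x)\le c\|v\|^2$ is automatic for small $f(x)$. This proves (vi). Clearly (vi) implies (vii), and Theorem 3.1(iii) gives (vii)⇒(i).

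Finally, (iv) implies (viii) because $\mathcal E$ is an open subset of $\Sigma$. The converse follows from Theorem 4.1. $\square$

**Remark 4.1.** Adding $\varphi\in\Phi(A)$ to $\psi$ does not affect twice epi-differentiability, and it changes the graph of the graphical derivative by an invertible linear map. Hence (i)–(iii) are also equivalent for the sums $\varphi+\psi$, which need not be prox-regular. In particular, the Hausdorff dimension of this graph never lies strictly between $n$ and $n+1$.

**Remark 4.2.** Let $Q$ be a closed convex set and $\bar v$ a normal to $Q$ at $\bar x$. The indicator of $Q$ is twice epi-differentiable at $\bar x$ for $\bar v$ exactly when the projection onto $Q$ is directionally differentiable at $\bar x+\bar v$ [18, Corollary 13.43]. This can fail even in the plane [19]. By Theorems 3.1 and 4.2, it fails exactly when a nonempty open set of Hessians gives quadratic objectives, with gradient $-\bar v$ at $\bar x$, whose local minimizers over $Q$ accumulate at $\bar x$.

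Theorem 4.1 also shows what remains of [4, Theorem 4.1] when twice epi-differentiability is dropped.

**Corollary 4.1.** *Let $\psi$ be prox-regular and subdifferentially continuous. There is an open dense set of $A\in\mathbb S^n$ such that, for every $C^1$ function $\varphi\in\Phi(A)$ and $f:=\varphi+\psi$, the following assertions are equivalent:*

(i) *$f$ has quadratic growth at $0$, and $0$ is an isolated stationary point of $f$.*

(ii) *$0$ is a local minimizer and an isolated stationary point of $f$.*

(iii) *$0$ is a local minimizer of $f$, and $\partial f$ is strongly metrically subregular at $0$ for $0$.*

**Proof.** Take the set from Theorem 4.1. Then (i)⇒(ii) is immediate, and (ii)⇒(iii) holds because alternative (b) is excluded. Strong metric subregularity at a local minimizer implies quadratic growth [11], which gives (iii)⇒(i). $\square$

**Example 4.1** (Exceptional Hessians cannot be avoided). On $\mathbb R$, let
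$$\psi(x)=x^2\Big(1+\tfrac15\big(2\sin\log|x|-\cos\log|x|\big)\Big),\qquad\psi(0)=0 .$$
Then $\psi'(x)=x(2+\sin\log|x|)$, so $\psi$ is convex and $C^{1,1}$. Here $\Sigma=[-3,-1]$ and $\mathcal E=(-3,-1)$.

Take $\varphi(x)=-\frac12x^2+\frac14x^4\in\Phi(-1)$. The sum $f=\varphi+\psi$ satisfies
$$f(x)\ge\Big(\frac12-\frac1{\sqrt5}\Big)x^2,\qquad f'(x)=x\big(1+\sin\log|x|+x^2\big).$$
Thus $f$ has quadratic growth and $0$ is its only stationary point. Nevertheless, $\partial f$ is not strongly metrically subregular at $0$ for $0$.

## 5 Conclusion

For a subdifferentially continuous, prox-regular function, twice epi-differentiability is exactly the condition under which a prescribed stationary point is nondegenerate for generic Hessians of the added term. It is also equivalent to a bound on the dimension of the subgradient graphical derivative, and to the KL property for a dense set of quadratic perturbations. When it fails, local minimizers accumulate for an open set of Hessians. Without prox-regularity, the dimension bound remains sufficient, and the proximal gradient error bound gives a characterization.

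The dichotomy of Theorem 4.1 is proved on an open dense set. We do not know whether that set always has full measure; by the same theorem, this amounts to asking whether the boundary of $\mathcal E$ is null.
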